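\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\bY}{\mathbf Y}
\newcommand{\E}{\mathrm E}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf A Classification of Integral Priors for One-way Random Effects and Nested Normal Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral priors are meant to turn two improper default priors into one automatic Bayes factor. Their uniqueness for the one-way random effects model was left open in 2007. We show that they are not unique, and we find all of them. When the null model is a location--scale model and a tail and drift condition holds, the solutions correspond one to one to pairs made of a nonnegative constant and a measure on the location space. For the usual default priors and minimal training samples, we verify the condition in three problems: the random effects model, nested normal linear models with a common regressor, and pairs of location--scale families with continuous positive densities of order $|x|^{-2-\alpha}$. In the balanced random effects model, the Bayes factor depends on the solution chosen and its Markov chain estimate converges to a random limit. Even so, all these Bayes factors are consistent, uniformly over the solutions, as the total sample size grows in any manner.
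\end{abstract}

\section{Introduction}\label{s1}

Suppose that $r\ge2$ measurements are made on each of $p\ge2$ units, and that
\begin{equation}\label{model}
y_{ij}=\mu+a_i+\varepsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r,
\end{equation}
with independent $a_i\sim N(0,\sigma_a^2)$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$. Write $\bY$ for the data, $n=pr$ and $\tau=\sigma_a^2/\sigma^2$. The need for random effects is assessed by comparing
\[
M_0:\tau=0\qquad\mbox{with}\qquad M_1:\tau>0 .
\]
If $M_j$ has parameter $\theta_j$, density $f_j$ and prior $\pi_j$, the Bayes factor is
\[
BF_{10}=\frac{m_1(\bY)}{m_0(\bY)},\qquad m_j(\cdot)=\int f_j(\cdot\mid\theta_j)\,\pi_j(d\theta_j).
\]
It is called consistent if it tends in probability to $0$ under $M_0$ and to $\infty$ under $M_1$. \citet{WS} distinguish three ways in which $n$ may grow.

\smallskip
\noindent{\bf Scenario 1}\ \ $r\to\infty$ with $p$ fixed.

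\noindent{\bf Scenario 2}\ \ $p\to\infty$ with $r$ fixed.

\noindent{\bf Scenario 3}\ \ $p\to\infty$ and $r\to\infty$.
\smallskip

Several default priors are available for this test. \citet{WG} and \citet{GS} give consistent ones. \citet{WS} obtain a closed form from a prior that depends on $n$, at the cost of an inconsistency region in Scenario 2.

The integral priors of \citet{CSR} are intended to remove the need for such a choice. Take default priors $\pi_j^N$, possibly improper, and an imaginary training sample $x$ for which both default posteriors are proper. Integral priors are nonzero $\sigma$-finite solutions of
\begin{equation}\label{IE}
\pi_1(d\theta_1)=\int\pi_1^N(d\theta_1\mid x)\,m_0(x)\,dx,\qquad
\pi_0(d\theta_0)=\int\pi_0^N(d\theta_0\mid x)\,m_1(x)\,dx .
\end{equation}
Thus each is the expected posterior prior \citep{PB} generated by the other. Equivalently, $\pi_0$ is invariant for the Markov chain
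\begin{equation}\label{chain}
\theta_0\to x\to\theta_1\to x'\to\theta_0',
\end{equation}
which alternates between sampling distributions and default posteriors, much like the chain of \citet{Ea}. If (\ref{chain}) is recurrent, the solution is unique up to a common factor, and $BF_{10}$ is determined. Recurrence holds in binomial regression \citep{SCR}, and it can be enforced by constraining the training samples, which changes the equations \citep{CS}. \citet{CKS} applied the method to (\ref{model}). As \citet{WS} point out, two questions remained: whether the integral priors for (\ref{model}) are unique, and whether they lead to a consistent Bayes factor.

In this paper we answer both questions by solving (\ref{IE}) completely. Uniqueness fails, and the cause is the presence of an unknown location together with an unknown scale. Under Condition (C) of Section~\ref{s2}, there is one extreme solution for each point of the location space and one more at infinity, and every solution is a unique mixture of these. With the usual defaults, the condition also holds for nested normal linear models with a common regressor, and for comparisons such as normal against Laplace errors. For (\ref{model}) we then show that different solutions give different Bayes factors, and that all of them are consistent in the three scenarios. Fixed and random effects behave differently here. Translation invariance singles out one solution for random effects, whereas the fixed effects layout has two different invariant Bayes factors.

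Our starting point is that (\ref{chain}) is a random walk on the affine group. Once this is seen, transience and the existence of additional solutions can be drawn from known probability theory \citep{GKR,BBE}. Our kernel $H$ is the invariant density of a random affine recursion, whose tails were studied by \citet{Ke} and \citet{BBD}. The harder task is to show that no solution has been missed. The closest result is that of \citet{El}, who described the positive harmonic functions on the affine group for compactly supported steps. The steps of (\ref{chain}) have Cauchy-like tails, which are only exponential in the hyperbolic metric. On hyperbolic groups, tails of that size can already produce pathological Martin boundaries \citep{Go}. We therefore prove a two-sided estimate of the Green function directly, and then use the classical limiting argument of \citet{Ma}.

Section~\ref{s2} classifies the integral priors and compares their Bayes factors. Section~\ref{s3} treats consistency, and Section~\ref{s4} treats evaluation by simulation. Section~\ref{s5} concludes. The lemmas and proofs are in the Appendix.

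\section{Integral priors and Bayes factors}\label{s2}

Let the null parameter $\theta=(\mu,\sigma)$ range over $\GG=\R^k\times(0,\infty)$, where $k\ge1$. This is a group under
\[
(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\sigma\sigma'),
\]
and the usual default prior $\lambda(d\theta)=d\mu\,d\sigma/\sigma$ is invariant under right multiplication. Put $|\theta|=\sigma+|\mu|$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

\medskip
\noindent{\bf Condition (C).} {\it One cycle of (\ref{chain}) maps $\theta$ to $\theta\xi$, where the law of $\xi=(B,A)$ does not depend on $\theta$. This law has a continuous positive density $w$ with respect to $\lambda$, and for some $s\ge0$, $\delta>0$ and $C<\infty$,
\begin{equation}\label{tail}
w(\theta)\le C\sigma^{s+\delta}(1+|\theta|)^{-k-s-2\delta}.
\end{equation}
Moreover, either $s=0$ and $\E\log A=0$, or $s>0$ and $\E A^{-s}=1$.}

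\begin{theorem}\label{t1}
Assume Condition (C). There is a continuous function $H$ on $\GG$, homogeneous of degree $-k$, with $H(\theta)\asymp\sigma^s|\theta|^{-k-s}$, for which the following holds. The null priors solving (\ref{IE}) are exactly
\begin{equation}\label{rep}
\pi_0(d\mu,d\sigma)=\Big\{\kappa\sigma^s+\int_{\R^k}H(\mu-z,\sigma)\,\nu(dz)\Big\}\frac{d\mu\,d\sigma}{\sigma},
\end{equation}
where $\kappa\ge0$, the measure $\nu\ge0$ satisfies $\int(1+|z|)^{-k-s}\nu(dz)<\infty$, and $(\kappa,\nu)\ne(0,0)$. The prior $\pi_1$ is then given by the first equation of (\ref{IE}). Different pairs $(\kappa,\nu)$ give different solutions.
\end{theorem}

We apply this to three problems. In each, $\pi_0^N=\lambda$ and the same training design is used in both equations of (\ref{IE}).
\begin{itemize}
\item[(I)] Model (\ref{model}), with $\pi_1^N=\lambda(d\mu,d\sigma)\,\pi(\tau)d\tau$. Here $\pi$ is a positive probability density on $(0,\infty)$ with $\int\tau^\alpha\pi(\tau)d\tau<\infty$ for some $\alpha>0$. The training sample consists of two observations, taken either from one unit or from two different units.
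\item[(II)] Two location--scale families on $\R$, with $\pi_1^N=\lambda$ and a training sample of two independent observations. Both standardized densities are continuous, positive and $O(|x|^{-2-\alpha})$ for some $\alpha>0$.
\item[(III)] Nested normal linear models with $k$ and $k+q$ regressors, where $k,q\ge1$. The prior $\pi_1^N$ is flat in the coefficients and in $\log\sigma$. The training design is fixed, has full rank and has $k+q+1$ rows.
\end{itemize}
The standard default in Problem (I) has density $\sigma^{-2}\{1+(\sigma_a/\sigma)^2\}^{-3/2}$ in $(\mu,\sigma,\sigma_a)$, that is,
\begin{equation}\label{std}
\pi(\tau)=\tfrac12\,\tau^{-1/2}(1+\tau)^{-3/2}.
\end{equation}
Throughout, $T$ denotes the absolute value of a standard Cauchy variable.

\begin{theorem}\label{t2}
Condition (C) holds with $k=1$ and $s=0$ in Problems (I) and (II). It holds in Problem (III) with $s$ equal to the unique root in $(0,q+1)$ of $\E A^{-s}=1$, where
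\begin{equation}\label{Alin}
A^2=\{(1+2T^2)\chi^2_q+T^2\chi^2_1\}/\chi^2_{q+1}
\end{equation}
and the four variables on the right are independent. In all three problems the integral priors therefore form an infinite-dimensional cone.
\end{theorem}

In Problem (I) with training observations from different units, some of the new solutions are explicit. For each $z\in\R$, equations (\ref{IE}) hold with
\begin{equation}\label{newton}
m_0(x)=m_1(x)=|x_1-x_2|^{-1}\{2(x_1-x_2)^2+(x_1+x_2-2z)^2\}^{-1/2}.
\end{equation}
This is verified in the proof of Theorem~\ref{t3}.

Theorem~\ref{t1} also shows how much can be gained by requiring invariance. If $\pi_0$ is translation invariant, then so is $\nu$, and hence $\nu$ is a multiple of Lebesgue measure. For $s=0$ the integrability condition forces $\nu=0$. In Problems (I) and (II) this leaves only the multiples of the default pair $(\pi_0^N,\pi_1^N)$. For $s>0$, Lebesgue measure is allowed and gives $\pi_0\propto\lambda$. In Problem (III) this is the familiar intrinsic prior pair \citep{CM}, and $\pi_0=\sigma^s\lambda$ is a second translation invariant solution.

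It remains to see whether the Bayes factor is affected. Let $\bar y$ be the grand mean and $\bar y_i$ the unit means, and put
\[
W_H=r\sum_i(\bar y_i-\bar y)^2,\quad W_E=\sum_{i,j}(y_{ij}-\bar y_i)^2,\quad W_T=W_H+W_E,\quad \omega=W_E/W_T .
\]
We always assume $W_E>0$, which holds with probability one.

\begin{theorem}\label{t3}
Fix $p,r\ge2$.
\begin{itemize}
\item[(a)] In Problem (I) with the prior (\ref{std}), for almost every data set, the values of $BF_{10}$ over all integral priors fill a nondegenerate interval. If the training observations come from one unit, the ratio of the upper to the lower endpoint is at least $c\log(1/\omega)$, where $c>0$ depends only on $p$ and $r$.
\item[(b)] Consider Problem (III) for the balanced one-way layout with fixed effects, so that $k=1$ and $q=p-1$. The solutions $\pi_0=\lambda$ and $\pi_0=\sigma^s\lambda$ both give Bayes factors that are invariant under changes of location and scale of the data. These two Bayes factors differ on a nonempty open set.
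\end{itemize}
\end{theorem}

\section{Model selection consistency}\label{s3}

In Problem (I), the default pair gives the Bayes factor
\[
BF_{10}^N=\int_0^\infty L(\tau)\pi(\tau)\,d\tau,\qquad L(\tau)=(1+r\tau)^{(n-p)/2}(1+r\tau\omega)^{-(n-1)/2};
\]
see \citet{GS}. The other solutions give Bayes factors that can also involve the location and scale of the data. All of them, however, lie between two expressions of this simple form.

\begin{theorem}\label{t4}
In Problem (I) there are constants $0<c<C<\infty$, depending only on $\pi$ and on the type of training sample, such that for all $p,r\ge2$, all data and all integral priors,
\begin{equation}\label{sand}
c\int\frac{L(\tau)}{\sqrt{1+\tau}}\,\pi(\tau)\,d\tau\ \le\ BF_{10}\ \le\ \frac{C}{\sqrt\omega}\int L(\tau)\log(2+\tau)\,\pi(\tau)\,d\tau .
\end{equation}
Let $n=pr\to\infty$ in any manner. Then, in probability, $\sup BF_{10}\to0$ at every parameter value of $M_0$, and $\inf BF_{10}\to\infty$ at every parameter value of $M_1$. The supremum and the infimum are over all integral priors.
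\end{theorem}

This covers Scenarios 1--3, and there is no inconsistency region. Since the convergence is uniform, consistency is kept even if the solution is chosen after the data have been seen.

\section{Numerical evaluation}\label{s4}

One attraction of integral priors is that they can be used without solving (\ref{IE}). Run (\ref{chain}) from a point $\theta_0^0$ to obtain $\theta_1^1,\theta_0^1,\theta_1^2,\theta_0^2,\dots$, and compute
\[
\widehat{BF}_J=\sum_{j=1}^Jf_1(\bY\mid\theta_1^j)\Big/\sum_{j=1}^Jf_0(\bY\mid\theta_0^j).
\]
For a Harris recurrent chain, the ratio ergodic theorem justifies this estimate. For model (\ref{model}) the estimate fails.

\begin{theorem}\label{t5}
In Problem (I), fix the data and the starting point. As $J\to\infty$, both sums in $\widehat{BF}_J$ converge almost surely to finite positive limits. The limit of $\widehat{BF}_J$ is random, and it falls in each nonempty open subinterval of $(0,\infty)$ with positive probability.
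\end{theorem}

A single run therefore settles down and appears to have converged. Independent runs can settle at different values, and making them longer does not help.

\section{Concluding remarks}\label{s5}

Under Condition (C), the integral equations leave a whole measure $\nu$ undetermined. For the balanced random effects model this affects the value of the Bayes factor and invalidates its Markov chain estimate, but it does not affect consistency. The practical remedy in that model is to require translation invariance and to compute $BF_{10}^N$ by one-dimensional quadrature. For nested linear models, invariance of the Bayes factor is not enough, and a further principle is needed to select the intrinsic priors.

We have not classified the solutions when $\E\log A<0$, nor treated Cauchy errors in Problem (II). Our results also do not concern the constrained equations of \citet{CS}. It would be of interest to know which solution (\ref{rep}) those equations select as the constraint is relaxed.

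\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. For $\theta=(\mu,\sigma)$ and $\theta'=(\mu',\sigma')$, put
\[
D=D(\theta,\theta')=\sigma+\sigma'+|\mu-\mu'|,
\]
so that $1+|\theta'^{-1}\theta|=D/\sigma'$. By scaling, for $t>0$ and $g\ge0$,
\begin{equation}\label{polar}
\int\sigma^tg(|\theta|)\,\lambda(d\theta)=c_t\int_0^\infty\rho^{k+t}g(\rho)\,\frac{d\rho}{\rho},\qquad c_t<\infty .
\end{equation}

\begin{lemma}\label{l1}
For $t\ge0$ and $\beta>0$,
\[
\int\sigma'^{\,t+\beta}D^{-k-t}(1+|\theta'|)^{-k-t-2\beta}\lambda(d\theta')\le C(1+|\theta|)^{-k-t}.
\]
\end{lemma}

\noindent{\bf Proof.} One of $D$ and $1+|\theta'|$ is at least $(1+|\theta|)/2$. Both $D$ and $|\theta'|$ are at least $\rho=\sigma'+\min(|\mu'|,|\mu'-\mu|)$. So the integrand is at most
\[
C(1+|\theta|)^{-k-t}\sigma'^{\,t+\beta}\rho^{-k-t}(1+\rho)^{-2\beta}.
\]
Apply (\ref{polar}) around $0$ and around $\mu$, and note that $\int_0^\infty\rho^{\beta-1}(1+\rho)^{-2\beta}d\rho<\infty$. \done

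Lemmas~\ref{l2}--\ref{l4} assume Condition (C). The bound (\ref{tail}) persists when $\delta$ is decreased, so we take $\delta\le1/2$ and set $\gamma=\delta/2$. The $\lambda$-density of a move from $\theta'$ to $\theta$ is
\begin{equation}\label{K}
K(\theta,\theta')=\sigma'^{\,-k}w(\theta'^{-1}\theta)\le C\sigma^{s+\delta}\sigma'^{\,\delta}D^{-k-s-2\delta}.
\end{equation}
One cycle carries the measure $h\lambda$ to $(Ph)\lambda$, where, by right invariance of $\lambda$,
\[
Ph(\theta)=\int K(\theta,\theta')h(\theta')\,\lambda(d\theta')=\E\,h(\theta\xi^{-1})=\E\,h(\mu-\sigma B/A,\ \sigma/A).
\]
The operator $P$ commutes with left translations. Also $P\sigma^t=\varphi(t)\sigma^t$, where $\varphi(t)=\E A^{-t}$ is finite and strictly convex on $(-\delta,s+\delta)$. In both cases of Condition (C),
\[
\varphi(s)=1,\qquad\varphi'(s)\ge0,\qquad\varphi(s+\gamma)>1 .
\]
Define $F_t(\theta)=\sigma^t|\theta|^{-k-t}$, $\ell(\theta)=\log(|\theta|/\sigma)$ and
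\[
F^+=2F_s-F_{s+\gamma},\qquad F^-=F_s+F_{s+\gamma},\qquad F^*=F^++\ell F_s .
\]
Note that $F_s\le F^\pm\le2F_s$.

\begin{lemma}\label{l2}
(a) Uniformly in $|\theta|\le4$ and $t\in[s-\gamma,s+\gamma]$,
\[
\int_{D\le1/2}K\sigma'^{\,t}D\,\lambda(d\theta')+\int_{D>1/2}K\sigma'^{\,t}(1+|\theta'|^{-k-t})\,\lambda(d\theta')\le C\sigma^{s+\delta}.
\]
(b) We have $PF_s\le CF_s$ on $\GG$. If $R$ is large, then on $\{|\mu|>R\sigma\}$,
\[
PF^+\le F^+-cF_{s+\gamma},\qquad PF^-\ge F^-,\qquad PF^*\le F^* .
\]
\end{lemma}

\noindent{\bf Proof.} (a) Use $D\ge\sigma'+|\mu'-\mu|$ in the first integral and $D\ge(1+|\theta'|)/11$ in the second. By (\ref{K}) and (\ref{polar}), their sum is at most $C\sigma^{s+\delta}$ times
\[
\int_0^{1/2}\rho^{1+t-s-\delta}\frac{d\rho}\rho+\int_0^\infty\frac{\rho^{k+t+\delta}+\rho^\delta}{(1+\rho)^{k+s+2\delta}}\frac{d\rho}\rho ,
\]
which is bounded on the stated range of $t$.

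(b) We claim that, uniformly over complex $t$ with $|t-s|\le\gamma$,
\begin{equation}\label{eig}
|PF_t-\varphi(t)F_t|\le CF_{s+\delta}.
\end{equation}
By homogeneity we may take $|\theta|=1$. The difference is then $\int K\sigma'^{\,t}(|\theta'|^{-k-t}-1)\lambda(d\theta')$. The bracket is $O(D)$ when $D\le1/2$, because $\big||\theta'|-1\big|\le D$. So (\ref{eig}) follows from (a), applied to the real part of $t$. In particular $PF_s\le CF_s$.

The difference in (\ref{eig}) is analytic in $t$, and $\partial_tF_t=-\ell F_t$. Cauchy's estimate at $t=s$ gives
\[
P(\ell F_s)\le\ell F_s-\varphi'(s)F_s+CF_{s+\delta}\le\ell F_s+CF_{s+\delta}.
\]
The three inequalities now follow from (\ref{eig}) at $t=s$ and $t=s+\gamma$, since $\varphi(s+\gamma)>1$ and $F_{s+\delta}/F_{s+\gamma}\to0$ as $|\mu|/\sigma\to\infty$. \done

\begin{lemma}\label{l3}
There is a continuous function $H$, homogeneous of degree $-k$, with $PH=H$ and $H\asymp F_s$.
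\end{lemma}

\noindent{\bf Proof.} Identify a function homogeneous of degree $-k$ with its restriction $f$ to $\sigma=1$. Then $Pf(u)=\E A^kf(Au-B)$, so $P$ describes the evolution of densities under the Markov chain $Z\mapsto(Z+B)/A$ on $\R^k$. The transition density of this chain,
\[
K_0(u,z)=\int_0^\infty a^{k}w(au-z,a)\,\frac{da}a ,
\]
is continuous and positive. For $z$ in the ball $\cB=\{|z|\le R\}$, (\ref{tail}) gives $K_0(u,z)\le C(1+|u|)^{-k-s-\delta}$.

We first show that the chain reaches $\cB$ almost surely if $R$ is large. Let $v(t)=\log t-t^{-\gamma}$, $t=1+|z|$ and $N=A+|B|$. Since $v$ is increasing and $1+|z+B|/A\le(t+N)/A$, the expected change of $v(1+|Z|)$ in one step from $z$ is at most
\[
\E\log(1+N/t)-\E\log A+t^{-\gamma}\big[1-\E\{A^\gamma(1+N/t)^{-\gamma}\}\big].
\]
By (\ref{tail}), $N$ has all positive moments of order less than $\delta$, so the first term is $o(t^{-\gamma})$. If $s>0$, then $\E\log A=-\varphi'(0)>0$. If $s=0$, then $\E\log A=0$ and $\E A^\gamma>1$. In both cases the expression is negative for large $t$. Hence $v(1+|Z_j|)$, stopped on $\cB$, is a supermartingale bounded below. Almost every path that avoids $\cB$ is therefore bounded. Such paths have probability zero, because from a bounded set the chance of entering $\cB$ in one step is bounded below.

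The chain watched on $\cB$ satisfies Doeblin's condition, so it has a stationary law $\zeta$. Put
\[
f_1=\int K_0(\cdot,z)\,\zeta(dz),\qquad f=\sum_{j\ge0}(P1_{\cB^c})^jf_1 .
\]
This is the occupation density over one return to $\cB$. Its restriction to $\cB$ is the density of $\zeta$, and so $Pf=f_1+P(1_{\cB^c}f)=f$.

Since $f_1\le CF_{s+\gamma}$, Lemma~\ref{l2}(b) and induction over the partial sums give $f\le CF^+$ on $\cB^c$. Consequently $f\le f_1+CPF^+\le CF_s$ everywhere. The identity $f=Pf$ then shows that $f$ is positive and, by (\ref{K}) and dominated convergence, continuous.

For the lower bound, choose $c$ with $cF^-\le f$ on $\cB$, and let $g=(cF^--f)_+$. Then $g=0$ on $\cB$, $g\le Pg$ on $\cB^c$, and $g/F^*\to0$ at infinity. If $g/F^*$ had a positive maximum $M$, attained at $u\in\cB^c$, we would have
\[
g(u)\le Pg(u)<M\,PF^*(u)\le MF^*(u),
\]
which is impossible. Thus $f\ge cF_s$, and we take $H(\mu,\sigma)=\sigma^{-k}f(\mu/\sigma)$. \done

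Let $\cG=\sum_{j\ge0}P^j$. The Green function of the chain,
\[
G(\theta,\theta')=\{\cG K(\cdot,\theta')\}(\theta),
\]
is the $\lambda$-density at $\theta$ of its expected occupation measure at times $j\ge1$, starting from $\theta'$. Put
\[
S=\frac{\sigma^sH}{\sigma^s+H}\asymp\sigma^s(1+|\theta|)^{-k-s}.
\]

\begin{lemma}\label{l4}
We have $PS<S$, $P^jS\to0$ pointwise, and $G(\theta,\theta')\asymp\sigma^sD^{-k-s}$.
\end{lemma}

\noindent{\bf Proof.} The operator $h\mapsto\sigma^{-s}P(\sigma^sh)$ is the transition operator of a random walk on $\GG$. For this walk, $X=H/\sigma^s$ is a nonconstant harmonic function, and $S/\sigma^s=X/(1+X)$. Strict concavity shows that the continuous function $\Delta=S-PS$ is positive. The logarithm of the scale of this walk has nondegenerate increments with mean $\varphi'(s)\ge0$, so it is almost surely unbounded above. Hence the bounded supermartingale $X/(1+X)$ has limit zero. This gives $P^jS\to0$ and $\cG\Delta=S$.

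{\it Upper bound.} For $\beta>0$ let $U_\beta=\sigma^{s+\beta}(1+|\theta|)^{-k-s-2\beta}$. Then
\[
U_\beta(\theta)\le C\int\Delta(\theta'^{-1}\theta)\,\sigma'^{\,-k}U_\beta(\theta')\,\lambda(d\theta').
\]
To see this, restrict the integral to $|\mu'-\mu|\le\sigma\le\sigma'\le2\sigma$. On that set $\theta'^{-1}\theta$ stays in a fixed compact set and $U_\beta(\theta')\asymp U_\beta(\theta)$. Now apply $\cG$, and use $S(\theta'^{-1}\theta)\asymp\sigma^s\sigma'^{\,k}D^{-k-s}$ together with Lemma~\ref{l1} for $t=s$. The result is
\begin{equation}\label{GU}
\cG U_\beta\le C_\beta S .
\end{equation}
Since $w\le CU_\delta$, we obtain $\cG w\le CS$.

{\it Lower bound.} Let $\chi=\min\{1,(2-|\theta|)_+\}$ and $\Phi=\chi\sigma^s+(1-\chi)H$, so that $\Phi\asymp S$. Because $P$ fixes both $\sigma^s$ and $H$,
\[
(P\Phi-\Phi)(\theta)=\int K(\theta,\theta')\{\chi(\theta')-\chi(\theta)\}\{\sigma'^{\,s}-H(\theta')\}\,\lambda(d\theta').
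\]
We have $|\chi(\theta')-\chi(\theta)|\le\min(1,D)$. When $D\le1/2$, this difference vanishes unless $|\theta'|\ge1/2$. So for $|\theta|\le4$, Lemma~\ref{l2}(a) bounds the integral by $C\sigma^{s+\delta}$. For $|\theta|>4$, only $|\theta'|\le2$ contributes. There $D\asymp1+|\theta|$, and $\sigma'^{\,\delta}\{\sigma'^{\,s}+H(\theta')\}$ is integrable by (\ref{polar}). Hence $|\Phi-P\Phi|\le CU_\delta$ on all of $\GG$. As $P^j\Phi\to0$, it follows that
\[
S\le C\Phi=C\,\cG(\Phi-P\Phi)\le C\,\cG U_\delta .
\]
The ratio $U_\delta/U_{\delta/2}$ is less than any given $\epsilon>0$ outside a compact subset of $\GG$. Therefore $U_\delta\le\epsilon U_{\delta/2}+C_\epsilon w$, and (\ref{GU}) gives $S\le C\epsilon S+C_\epsilon\cG w$. Taking $\epsilon$ small yields $\cG w\ge cS$.

Finally, $G(\theta,\theta')=\sigma'^{\,-k}(\cG w)(\theta'^{-1}\theta)\asymp\sigma^sD^{-k-s}$. \done

\noindent{\bf Proof of Theorem~\ref{t1}.}
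Write $h^{\kappa,\nu}$ for the function in braces in (\ref{rep}). It is locally bounded, and $Ph^{\kappa,\nu}=h^{\kappa,\nu}$ by Lemma~\ref{l3} and left invariance. So (\ref{rep}) is invariant for the chain. The associated $\pi_1$ is $\sigma$-finite, because a Markov kernel maps it to the $\sigma$-finite measure $\pi_0$.

Conversely, let $\pi_0$ be $\sigma$-finite and invariant. It has the $\lambda$-density $h=\int K(\cdot,\theta')\pi_0(d\theta')$. This satisfies $Ph=h$ everywhere and is finite at some point $\theta_*$. Put $h_j=\min(h,jS)$ and $g_j=h_j-Ph_j\ge0$. Lemma~\ref{l4} gives $h_j=\cG g_j$, and hence
\[
Ph_j(\theta)=\int G(\theta,\theta')g_j(\theta')\,\lambda(d\theta')\asymp\int M(\theta,\theta')\,\nu_j(d\theta'),
\]
where
\[
M(\theta,\theta')=\sigma^s\Big(\frac{1+|\theta'|}{D}\Big)^{k+s},\qquad
\nu_j=(1+|\theta'|)^{-k-s}g_j\,\lambda .
\]
The function $M(\theta,\cdot)$ extends continuously and positively to the one-point compactification of $\R^k\times[0,\infty)$. Its value is $\sigma^s$ at infinity and $(1+|z|)^{k+s}F_s(\mu-z,\sigma)$ at $(z,0)$.

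Since $Ph_j(\theta_*)\le h(\theta_*)$, the masses of the $\nu_j$ are bounded, and a subsequence converges weakly on this compact space. The limit puts no mass on $\GG$, because $K$ is continuous and positive and
\[
\int K(\theta_*,\theta')g_j(\theta')\,\lambda(d\theta')=Ph_j(\theta_*)-P^2h_j(\theta_*)\to0 .
\]
Now $Ph_j\uparrow h$ and $H\asymp F_s$. So there is an admissible pair $(\kappa_1,\nu^{(1)})$ with
\[
c_0h\le h^{\kappa_1,\nu^{(1)}}\le h,
\]
where $c_0\in(0,1)$ does not depend on $h$. In particular $h$ is finite everywhere. The remainder $h-h^{\kappa_1,\nu^{(1)}}$ is nonnegative, is fixed by $P$, and is at most $(1-c_0)h$. Repeating the argument on the remainders and summing gives $h=h^{\kappa,\nu}$. The sum is admissible because $h(0,1)<\infty$.

It remains to recover $(\kappa,\nu)$ from $h$. Let $N(\sigma)=\int_{|\mu|\le1}H(\mu,\sigma)d\mu$. As $\sigma\to0$, we have $N(\sigma)\asymp1$ if $s>0$ and $N(\sigma)\asymp\log(1/\sigma)$ if $s=0$. In both cases $\sigma^s/N(\sigma)\to0$. Thus $H(\cdot,\sigma)/N(\sigma)$ has mass one on the unit ball and is at most $o(1)|\mu|^{-k-s}$. For continuous $\psi$ with compact support, dominated convergence with the bound $C(1+|z|)^{-k-s}$ gives
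\[
N(\sigma)^{-1}\int\psi(\mu)h^{\kappa,\nu}(\mu,\sigma)\,d\mu\to\int\psi\,d\nu .
\]
This determines $\nu$, and then $\kappa$. \done

\noindent{\bf Proof of Theorem~\ref{t2}.}
{\it Problems (I) and (II).} The training pair is exchangeable, so we may reduce it to
\[
x=(\bar x,d)=\big((x_1+x_2)/2,\ |x_1-x_2|/2\big)\in\GG .
\]
Under either model $x=(\mu,\sigma)\eta$, where the law of $\eta$ depends only on the model and on $\tau$. By right invariance of $\lambda$, the default marginal of $x$ is $\lambda$. For the same reason, given $x$, the pair $(\eta,\tau)$ keeps its prior law and $(\mu,\sigma)=x\eta^{-1}$. Therefore
\[
\xi=\eta_0\,(\eta_1^{-1}\eta_1')\,\eta_0'^{\,-1}.
\]
The subscript names the model and the three factors are independent. In Problem (I), $\eta_1$ and $\eta_1'$ are independent given a common $\tau\sim\pi$.

Say that a law on $\GG$ is in $\mathcal C_\delta$ if it has a continuous positive density satisfying (\ref{tail}) with $k=1$ and $s=0$. These classes grow as $\delta$ decreases. Inverting a step transposes its kernel $K$, and the bound (\ref{K}) is symmetric when $s=0$. So $\mathcal C_\delta$ is closed under inversion. If $\xi_1\in\mathcal C_{\delta'}$ and $\xi_2\in\mathcal C_\delta$ are independent and $\delta<\delta'$, then Lemma~\ref{l1} with $t=2\delta$ and $\beta=\delta'-\delta$ shows that $\xi_1\xi_2\in\mathcal C_\delta$. Hence it suffices to place each factor in some $\mathcal C_\delta$. The expected logarithms of the scales then cancel, so $\E\log A=0$.

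For an independent pair with density $f$ as in Problem (II), which includes the normal density, the $\lambda$-density of $\eta$ is
\[
4d\,f(\bar x+d)f(\bar x-d)\le Cd\,(1+|\bar x|+d)^{-2-\alpha}.
\]
So $\eta\in\mathcal C_{\min(\alpha,1)}$. For the middle factor in Problem (I), take independent standard normal variables $Z_0,Z_1,Z_2$. Then, in distribution,
\begin{equation}\label{cauchy}
\eta_1^{-1}\eta_1'=\big(bZ_1/|Z_0|,\ |Z_2/Z_0|\big),
\end{equation}
where $b^2=2(1+2\tau)$ for one unit and $b^2=2$ for two units. Given $b$, and for $\delta\le1$, its $\lambda$-density is a constant times
\[
\sigma b^{-1}(1+\sigma^2+\mu^2/b^2)^{-3/2}\le Cb^{2\delta}\sigma^\delta(1+|\theta|)^{-1-2\delta}.
\]
Since $\E b^{2\delta}<\infty$ for $\delta\le\alpha$, this factor is also in $\mathcal C_{\min(\alpha,1)}$.

{\it Problem (III).} Choose orthonormal coordinates in which the training sample has mean $(\mu,0,0)$ under $M_0$ and $(\mu,b,0)$ under $M_1$, with blocks of sizes $k$, $q$ and $1$. A linear change of $\mu$ does not affect Condition (C). Every step of (\ref{chain}) is equivariant, so we may start from $\theta=(0,1)$.

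The draw from the posterior of $M_1$ has scale $T$. Given $T$, its coefficients are independent $N(0,1+T^2)$. The three blocks of $x'$ then have variances $1+2T^2$, $1+2T^2$ and $T^2$. The draw from the posterior of $M_0$ gives (\ref{Alin}) and, conditionally on the variables there,
\[
B\sim N_k(0,v^2I),\qquad v^2=1+2T^2+A^2 .
\]
Write $A=YV$, where $Y^2=T^2+U(1+T^2)$ and $U\sim{\rm Beta}(q/2,1/2)$. Here $V^2$ is a ratio of two independent $\chi^2_{q+1}$ variables, and $T,U,V$ are independent.

Since $Y>T$ and $\E\log T=\E\log V=0$, we have $\E\log A>0$. Since $\Pr(Y\le y)\le Cy^{q+1}$, the moment $\E A^{-t}$ is finite for $0\le t<q+1$. It tends to infinity as $t\uparrow q+1$, because $\E V^{-t}$ does. Strict convexity gives the unique root $s$.

Choose $0<\delta<\min(1,q+1-s)$. The density of $\log V$ at $\log u$ is at most $C\min(u,1/u)^{q+1}$. On $A=\sigma$, the conditional density of $B$ at $\mu$ is at most $Cv^{s+2\delta}(1+|\theta|)^{-k-s-2\delta}$. Hence
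\begin{align*}
(1+|\theta|)^{k+s+2\delta}w(\theta)
&\le C\,\E\big[\min(\sigma/Y,Y/\sigma)^{q+1}\{(1+T)^{s+2\delta}+\sigma^{s+2\delta}\}\big]\\
&\le C\sigma^{s+\delta}\,\E\big[Y^{-s-\delta}(1+T)^{s+2\delta}+Y^\delta\big].
\end{align*}
The last expectation is finite, because $T\le Y\le2(1+T)$, $\delta<1$ and $s+\delta<q+1$. Finally, $w$ is a mixture of uniformly bounded continuous positive functions, so it is continuous and positive. \done

The remaining proofs need one more lemma, for Problem (I). Write $\pi_0=h\lambda$. By the preceding proof, $\pi_1=\tilde h\,\pi_1^N$, where $\tilde h(\theta,\tau)=\E\{h(\theta\eta_1\eta_0^{-1})\mid\tau\}$. Let $\E_\tau$ denote expectation under the default posterior given $\bY$ and $\tau$, under which
\[
\sigma^2=Q_\tau/\chi^2_{n-1},\quad \mu\mid\sigma\sim N\Big(\bar y,\frac{\sigma^2(1+r\tau)}{n}\Big),\quad Q_\tau=W_T\frac{1+r\tau\omega}{1+r\tau}.
\]
The case $\tau=0$ is the default posterior of $M_0$. Then
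\begin{equation}\label{BFh}
BF_{10}=\int L(\tau)\,\frac{\E_\tau\tilde h}{\E_0h}\,\pi(\tau)\,d\tau .
\end{equation}
Put $\hat\sigma_\tau^2=(1+\tau)Q_\tau/n$ and $\bar h(a)=\kappa+\int(a+|\bar y-z|)^{-1}\nu(dz)$.

\begin{lemma}\label{l5}
Uniformly in $p$, $r$, $\bY$, $\tau$ and $(\kappa,\nu)$,
\[
\E_0h\asymp\bar h(\hat\sigma_0),\qquad c\,\bar h(\hat\sigma_\tau)\le\E_\tau\tilde h\le C\log(2+\tau)\,\bar h(\hat\sigma_\tau).
\]
If the training pair is from one unit, $\kappa=0$ and $\nu$ is the unit mass at $\bar y$, then $\E_\tau\tilde h\ge c\log(2+\tau)/\hat\sigma_\tau$.
\end{lemma}

\noindent{\bf Proof.} By Theorem~\ref{t1} and linearity, it is enough to treat the function $h=(\sigma+|\mu-z|)^{-1}$. Put $u=\bar y-z$, let $Z$ be standard normal, and let $V=(n/\chi^2_{n-1})^{1/2}$. We have $\E V^{-1}\le1$, and $\Pr(1/2\le V\le2)$ is bounded below. Hence $\E(aV+|u|)^{-1}\asymp(a+|u|)^{-1}$ for $a>0$.

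Under $\E_0$ we have $\sigma=\hat\sigma_0V$ and $\mu=\bar y+\sigma Z/\sqrt n$. So $\sigma+|\mu-z|$ is within a factor $1+|Z|$ of $\sigma+|u|$, which proves the first claim.

For $0<a\le2v$,
\begin{equation}\label{gauss}
\frac{c}{v+|u|}\le\E\frac1{a+|u+vZ|}\le\frac{C\log(2+v/a)}{v+|u|}.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, only the event $|u+vZ|<(v+|u|)/2$ needs attention. On that range the density of $u+vZ$ is at most $Cv^{-1}e^{-cu^2/v^2}$, and direct integration gives the bound. At $u=0$, integration over $|Z|\le1$ shows that the upper bound has the right order.

Now $\E_\tau\tilde h=\E\,h(\bar y+\sigma vZ,\ \sigma bT)$, where $\sigma=\hat\sigma_\tau V/\sqrt{1+\tau}$ and $V,T,Z$ are independent. Here $b=1$ for one unit and $b=\sqrt{1+\tau}$ for two units, and
\[
v^2=\frac{1+r\tau}n+\frac{b^2T^2}2+
\begin{cases}\tau+1/2&\mbox{for one unit,}\\(1+\tau)/2&\mbox{for two units.}\end{cases}
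\]
Thus $v^2\asymp1+\tau+b^2T^2$. Apply (\ref{gauss}) given $V$ and $T$. For the upper bound, use $\sigma v\ge c\hat\sigma_\tau V$ and
\[
\log\{2+v/(bT)\}\le C\{\log(2+\tau)+\log(1+1/T)\}.
\]
For both lower bounds, restrict to $1\le T\le2$, where $\sigma v\asymp\hat\sigma_\tau V$. \done

\noindent{\bf Proof of Theorem~\ref{t3}.}
(a) By Lemma~\ref{l5}, $BF_{10}$ is a ratio of two finite positive linear functionals on the convex set of solutions. Its values therefore form an interval, which contains $BF_{10}^N$. We compare $BF_{10}^N$ with the Bayes factor $BF_{10}^*$ of a solution centred at $\bar y$.

Suppose first that the training pair is from one unit, and take $h=H(\mu-\bar y,\sigma)$. Constants may now depend on $p$ and $r$. The function $L\pi$ has integral $O(1)$ over $(0,1)$. It is of order $\tau^{(n-p)/2-2}$ on $[1,1/\omega]$, and its integral over $(1/\omega,\infty)$ is of order $\omega^{1-(n-p)/2}$. Since $n-p\ge2$, the interval $[\omega^{-1/2},\omega^{-1}]$ carries at least a fixed fraction of $\int L\pi$ when $\omega\le1/4$. On this interval $\hat\sigma_\tau^2/\hat\sigma_0^2\le1+r$. So (\ref{BFh}) and Lemma~\ref{l5} give
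\[
BF_{10}^*\ge c\log(1/\omega)\,BF_{10}^N .
\]
This proves the bound on the endpoints, which is trivial for $\omega>1/4$.

Suppose next that the pair is from two units. Under either model, the passage from one training sample to the next is right multiplication by (\ref{cauchy}) with $b^2=2$. This step has the same law as its inverse. In the coordinates $(\bar x/\sqrt2,\pm d)$, the new point follows the Poisson kernel of a plane in $\R^3$, seen from height $d$ above $(\bar x/\sqrt2,0)$. A Newtonian potential with its pole on that plane equals its own Poisson integral, as is seen by lowering the pole slightly and using monotone convergence. Therefore the measure $N_z\lambda$, where
\[
N_z=\{d^2+(\bar x-z)^2/2\}^{-1/2},
\]
is preserved under both models. Up to a constant, this is (\ref{newton}).

The corresponding priors are the default priors multiplied by the expectation of $N_z$ given the parameter. Take $z=\bar y$ and $\omega=1$. The posterior law of $\sigma$ is then free of $\tau$, while the predictive scales of $d$ and $\bar x-\bar y$ strictly increase with $\tau$. Hence $\E_\tau\tilde h<\E_0h$ for all $\tau>0$, and $BF_{10}^*<BF_{10}^N$.

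In both cases, homogeneity gives $\E_\tau\tilde h/\E_0h=J(\tau)(Q_\tau/W_T)^{-1/2}$, where $J$ is bounded and free of the data. So $BF_{10}^*$ and $BF_{10}^N$ are functions of $\omega$ alone, and both extend analytically to ${\rm Re}\,\omega>0$. We have shown that they are not identical. They therefore agree for at most countably many $\omega$, and the corresponding data form a null set.

(b) Let $\pi_0=\sigma^t\lambda$ with $t\in\{0,s\}$, and use the coordinates of the proof of Theorem~\ref{t2}. Under $\pi_1$, given the null scale $\sigma$ and $T$, the intercept is flat, the error scale is $T\sigma$, and $b\sim N_q(0,\sigma^2(1+T^2)I)$. Let $r_1\le\dots\le r_q$ be the eigenvalues of the information matrix of $b$ in the full design, after adjusting for the intercept. Let $W_H=\sum_iW_i$ be the matching decomposition, and put $g_i=T^2+r_i(1+T^2)$. Integrating out the coefficients and $\sigma$ gives
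\[
BF^{(t)}=\E\Big[T^{-(n-p)}\prod_ig_i^{-1/2}\Big(\frac{\omega}{T^2}+\sum_i\frac{W_i}{g_iW_T}\Big)^{-(n-1-t)/2}\Big].
\]
This is invariant. It is finite and continuous in the data, because $t<p$.

Take data with $W_1=W_H$ and let $\omega\to0$. The range $T>1$ contributes $O(1)$. On $T\le1$, substitute $T=u\sqrt{r_1\omega}$ and use dominated convergence. With a constant $C$ that does not depend on $t$,
\[
BF^{(t)}\sim C\,\omega^{-(n-p-1)/2}\,r_1^{-t/2}\int_0^\infty u^{p-1-t}(1+u^2)^{-(n-1-t)/2}\,du .
\]
Hence $BF^{(s)}/BF^{(0)}\to\E(r_1X)^{-s/2}$, where $X\sim{\rm Beta}(p/2,(n-p-1)/2)$.

The training design observes one unit twice and each of the others once. The indicator of that unit has centred sum of squares $2(p-1)/(p+1)$ in the training design and $r(p-1)/p$ in the full design. Thus $r_1\le r(p+1)/(2p)\le3r/4$, and
\[
\E(r_1X)=\frac{r_1p}{n-1}\le\frac{3n}{4(n-1)}\le1 .
\]
By the strict form of Jensen's inequality, the limit exceeds one. Continuity completes the proof. \done

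\noindent{\bf Proof of Theorem~\ref{t4}.}
The ratio $\bar h(\hat\sigma_\tau)/\bar h(\hat\sigma_0)$ lies between $1$ and $\hat\sigma_0/\hat\sigma_\tau$. Also $\omega\le\hat\sigma_\tau^2/\hat\sigma_0^2\le1+\tau$. So (\ref{sand}) follows from (\ref{BFh}) and Lemma~\ref{l5}.

Each integral in (\ref{sand}) has the form $I_n=\int L\,d\Pi$, where $\Pi$ is a fixed finite measure with a positive density on $(0,\infty)$. Let
\[
F=\frac{W_H/(p-1)}{W_E/(n-p)} .
\]
Under $\tau$, this statistic is distributed as $1+r\tau$ times a central $F_{p-1,n-p}$ variable. Its likelihood ratio against $\tau=0$ is $L(\tau)$, which increases with $F$. Since $n-p\ge p$,
\[
\sqrt p\,\log F=\sqrt p\,\log(1+r\tau)+O_P(1).
\]
Put $t_n=\sqrt p\log(1+r)$, which tends to infinity with $n$, and let $\mathcal A_n=\{\sqrt p\log F\le\sqrt{t_n}\}$. Then $\Pr_0(\mathcal A_n)\to1$. Because $\log(1+r\tau)\ge\min(\tau,1)\log(1+r)$, we also have $\Pr_\tau(\mathcal A_n)\to0$ for each $\tau>0$.

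The null expectation of $I_n1_{\mathcal A_n}$ is $\int\Pr_\tau(\mathcal A_n)\Pi(d\tau)$, which tends to zero. So $I_n\to0$ in probability under $M_0$. Since $1/\omega\le1+F=O_P(1)$ under $M_0$, the upper bound in (\ref{sand}) tends to zero.

For any $M<\infty$,
\[
\int{\Pr}_\tau(I_n\le M)\,\Pi(d\tau)\le\int{\Pr}_\tau(\mathcal A_n)\,\Pi(d\tau)+M\,{\Pr}_0(\mathcal A_n^c)\to0 .
\]
The integrand on the left is nonincreasing in $\tau$, and $\Pi(0,\tau_0)>0$ for each $\tau_0>0$. Hence $\Pr_{\tau_0}(I_n\le M)\to0$, and the lower bound in (\ref{sand}) tends to infinity under $M_1$. \done

\noindent{\bf Proof of Theorem~\ref{t5}.}
Start the chain from a null parameter with scale $\sigma'$. By Lemma~\ref{l4} with $k=1$ and $s=0$, the expected occupation measure of $(\theta_0^j)_{j\ge1}$ is at most $C\lambda/\sigma'$. Half a cycle maps $\lambda$ to $\pi_1^N$, so the expected occupation measure of $(\theta_1^j)_{j\ge2}$ is at most $C\pi_1^N/\sigma'$. Both default marginal likelihoods are finite when $W_E>0$. Therefore
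\[
\E\Big\{\sum_{j\ge1}f_0(\bY\mid\theta_0^j)+\sum_{j\ge2}f_1(\bY\mid\theta_1^j)\Big\}\le C(\bY)/\sigma' ,
\]
and both sums converge almost surely.

Both likelihoods are at most $(2\pi\sigma^2)^{-n/2}$. The error scale of $\theta_1^1$ is $\sigma'$ times a positive variable with a fixed law. It follows that the two complete sums tend to zero in probability as $\sigma'\to\infty$, uniformly in the starting location.

Now fix the actual starting point, a target $v>0$ and a small $\epsilon>0$. The likelihoods are continuous and take all sufficiently small positive values. Every half-cycle gives positive probability to every nonempty open set. So, for a small $a>0$ and any $M$, the following occur together with positive probability:
\begin{gather*}
|f_1(\bY\mid\theta_1^1)-va|<\epsilon a,\qquad|f_0(\bY\mid\theta_0^1)-a|<\epsilon a,\\
f_1(\bY\mid\theta_1^2)+f_0(\bY\mid\theta_0^2)<\epsilon a,\qquad\mbox{the scale of $\theta_0^2$ exceeds $M$.}
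\end{gather*}
For large $M$, the Markov property at $\theta_0^2$ and the previous paragraph show that all later terms add up to less than $\epsilon a$, with conditional probability at least $1/2$. The limit of $\widehat{BF}_J$ then lies between $(v-3\epsilon)/(1+3\epsilon)$ and $(v+3\epsilon)/(1-3\epsilon)$. Since $v$ and $\epsilon$ are arbitrary, the theorem follows. \done

\end{document}
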